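# Minimum-Residual Methods on Symmetric Indefinite Systems: Quasi-Monotone Norms and Optimal Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Krylov methods that minimize $\||A|^a r_k\|$, where $A$ is symmetric, $r_k$ is the residual and $a\ge0$. They include MINRES ($a=0$) and MINARES ($a=1$). For indefinite $A$, their errors need not decrease monotonically. Working in exact arithmetic, we determine all spectrally weighted norms that decrease up to a constant factor on every symmetric system. The quantity $\|w(A)|A|^ar_k\|$ has this property if and only if $w(\lambda')/w(\lambda)$ is bounded over $|\lambda'|\ge|\lambda|/2$. For $w(\lambda)=|\lambda|^{-m}$, the best constant grows exponentially in $m$, with a base between $1.23$ and $1.33$. We also prove that, with the discrepancy principle, these methods are order-optimal regularization methods for every bounded self-adjoint operator and every Hölder source condition. The discrepancy factor may be any number above $1$ for MINRES and above $2$ for MINARES. The proofs rest on the fact that the quotient of an earlier residual polynomial by a later one is the moment generating function of a real random variable, whatever the inertia of $A$.

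## 1. Introduction

Let $A$ be a real symmetric matrix, possibly indefinite or singular, and consider $Ax\approx b$. For $a\ge0$, let $\mathrm M_a$ be the method with $x_0=0$ and

$$
x_k=\operatorname*{argmin}_{x\in\mathcal K_k(A,b)}\big\||A|^a(b-Ax)\big\|. \tag{1.1}
$$

Then $\mathrm M_0$ is MINRES [13], and $\mathrm M_1$ is the method MINARES of Montoison, Orban and Saunders [11].

Each method controls one norm by construction. When $A$ is positive definite, other norms improve as well. Hestenes and Stiefel [4] showed this for the error of CG, and Fong and Saunders [2] for the error of MINRES. In [11] it is proved for the residual, the error and the energy norm of the error of MINARES. Liu and Roosta [9] obtain monotonicity properties of MINRES for general symmetric $A$, up to the iteration at which nonpositive curvature is detected.

The methods were designed for general symmetric systems, however, and there monotonicity fails. For $A=\operatorname{diag}(-1,2)$ and $b=(2,1)$, the first MINARES residual is $(2.4,\,0.6)$, so the residual and the error both increase. Equivalence of norms bounds such increases only by powers of the condition number.

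Call a sequence $N_k$ *quasi-monotone with constant $C$* if $N_k\le CN_j$ whenever $j\le k$. We prove the following for every $a\ge0$, in exact arithmetic.

- A positive weight $w$ makes $\|w(A)|A|^ar_k\|$ quasi-monotone, with one constant for all symmetric systems, if and only if $w(\lambda')/w(\lambda)$ is bounded over $|\lambda'|\ge|\lambda|/2$ (Theorem 5.3).
- Every weight $|\lambda|^{-m}$ with $m\ge0$ qualifies (Theorem 5.1). The best constant is exponential in $m$, with a base between $1.23$ and $1.33$ (Theorem 5.4).
- Suppose $b$ contains noise of norm at most $\delta$, and we stop as soon as $\|r_k\|\le\tau\delta$, where $\tau$ exceeds an explicit threshold depending only on $a$. Then $\mathrm M_a$ is a convergent, order-optimal regularization method for every bounded self-adjoint operator (Theorem 6.2).

For semidefinite problems, the last property goes back to Nemirovskii [12] and is developed by Hanke [3]. For indefinite problems, Hanke proves it for a different method, MR-II, which searches $\mathcal K_k(A,Ab)$. The regularizing effect of MINRES itself is examined in [5, 8], but we know of no earlier proof of order optimality for MINRES or MINARES with general indefinite $A$.

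Our main tool is the comparison identity of Theorem 4.2. Quotients of orthogonal polynomials on a half-line are known to describe passage times of birth-and-death processes [7]. Reciprocals of real-rooted polynomials are known to be transforms of probability densities [14]. We observe that for minimum-residual polynomials the birth-and-death chain survives indefiniteness. Its transition probabilities remain nonnegative, and only its holding times change sign.

Proofs are collected in Appendix A.

### 1.1 Notation

Norms are Euclidean, $r_k=b-Ax_k$, $|A|=(A^2)^{1/2}$, and $\mathcal K_k(A,b)=\operatorname{span}\{b,\dots,A^{k-1}b\}$. The orthogonal projector onto $\operatorname{null}(A)^\perp$ is $\Pi$. For a function $w$ on $\mathbb R\setminus\{0\}$, we take $w(A)$ to be zero on $\operatorname{null}(A)$. The letter $\xi$ denotes an exponential random variable of mean $1$, independent of all other variables.

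From section 3 onward, $A$ may be any bounded self-adjoint operator on a real Hilbert space, unless a statement says "matrix".

## 2. Applications

### 2.1 Indefinite and singular systems

Let $x^\star=A^\dagger b$. Theorem 5.1 with $m=1,\frac32,2$ shows that MINARES satisfies

$$
\|r_k\|\le2\|r_j\|,\qquad
\|x^\star-x_k\|_{|A|}\le2.74\,\|x^\star-x_j\|_{|A|},\qquad
\|x^\star-\Pi x_k\|\le3.7\,\|x^\star-\Pi x_j\|
$$

for $j\le k$ on every symmetric system, consistent or not. Here $\|x\|_{|A|}^2=x^T|A|x$. These are the three quantities shown to decrease in [11] for positive definite $A$. The projector can be omitted for consistent systems. For inconsistent ones, the iterates generally have a component in $\operatorname{null}(A)$; see [1]. We do not claim that these three constants are sharp.

### 2.2 Ill-posed problems

Equations of the first kind with a symmetric kernel may be indefinite, as happens for convolution with a box function. Theorem 6.2 shows that MINRES and MINARES can be applied to them directly, without passing to the normal equations or changing the starting vector. The noise may have a component in $\operatorname{null}(A)$. The constants do not depend on $A$, so they are uniform under discretization.

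## 3. Residual polynomials

Let $\mu$ be the spectral measure of $b$, so that $\|f(A)b\|^2=\int f^2d\mu$. Define

$$
d\nu=|\lambda|^{2a}d\mu\quad\text{on }\mathbb R\setminus\{0\},\qquad \nu(\{0\})=0,\qquad d=\dim L^2(\nu)\le\infty .
$$

Iteration indices are finite and at most $d$. We have $r_k=p_k(A)b$, where $p_k$ is the unique minimizer of $\int p^2d\nu$ subject to $\deg p\le k$ and $p(0)=1$. Equivalently,

$$
\int p_k(\lambda)\,\lambda u(\lambda)\,d\nu=0\qquad(\deg u\le k-1). \tag{3.1}
$$

If $d<\infty$, the zeros of $p_d$ are the support of $\nu$ and the method terminates. For each $a$, every finitely supported measure on $\mathbb R\setminus\{0\}$ arises as $\nu$ from a diagonal matrix.

All zeros of $p_k$ are real. Indeed, if $k<d$ and $p_k(z)=0$, then (3.1) gives $\int p_k^2\,z\lambda/(\lambda-z)\,d\nu=0$. This is impossible for nonreal $z$, because $z\lambda/(\lambda-z)$ has imaginary part $\lambda^2\operatorname{Im}z/|\lambda-z|^2$.

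Let $Q_i$, $i<d$, be the orthonormal polynomials of $\nu$, with positive leading coefficients. Put $\pi_i=Q_i(0)$ and $S_k=\sum_{i\le k}\pi_i^2$. The reproducing property and the Christoffel–Darboux formula [15] give

$$
S_kp_k(z)=\sum_{i\le k}\pi_iQ_i(z)\qquad(k<d), \tag{3.2}
$$

$$
zS_kp_k(z)=\beta_{k+1}\big(\pi_kQ_{k+1}(z)-\pi_{k+1}Q_k(z)\big)\qquad(k+1<d), \tag{3.3}
$$

where $\beta_{k+1}>0$ is an off-diagonal entry of the Lanczos matrix of $\nu$.

## 4. Derivation of the comparison identity

### 4.1 A random walk with signed holding times

Suppose for the moment that no $\pi_i$ vanishes, and set $S_{-1}=0$. Divide (3.3), with index $i$, by $\beta_{i+1}\pi_i\pi_{i+1}$. By (3.2), $Q_i/\pi_i=(S_ip_i-S_{i-1}p_{i-1})/\pi_i^2$, and so

$$
\frac{zS_i\,p_i}{\beta_{i+1}\pi_i\pi_{i+1}}
=\frac{S_{i+1}}{\pi_{i+1}^2}(p_{i+1}-p_i)+\frac{S_{i-1}}{\pi_i^2}(p_{i-1}-p_i).
$$

Both coefficients on the right are nonnegative, whatever the signs of the eigenvalues. Dividing by their sum yields

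$$
\theta_i\,p_{i+1}(z)+(1-\theta_i)\,p_{i-1}(z)=(1-\gamma_iz)\,p_i(z),
\qquad 0<\theta_i\le1,\quad\theta_0=1,\quad\gamma_i\in\mathbb R. \tag{4.1}
$$

Consider a walk on the iteration indices that moves from $i$ to $i+1$ with probability $\theta_i$, and otherwise to $i-1$. Each visit to $i$ adds an independent copy of $\gamma_i\xi$ to a clock. The variable in the next theorem is the signed time this walk takes to go from $j$ to $k$. The theorem holds even if some $\pi_i$ vanish.

**Theorem 4.1.** *For $0\le j\le k<d$, there is a real random variable $X_{jk}$, with finite moments of all orders, such that*

$$
\frac{p_j(z)}{p_k(z)}=\mathbb E\,e^{zX_{jk}}\qquad\text{for all purely imaginary }z.
$$

### 4.2 Inner products of residuals

Combining Theorem 4.1 with (3.1) expresses weighted inner products of two residuals as integrals of nonnegative functions.

**Theorem 4.2.** *Let $0\le j\le k<d$, and let $\varphi\ge0$ be a Borel function with $\int\mathbb E\varphi(\xi/\lambda)\,d\nu<\infty$. Then*

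$$
\int\mathbb E\,\varphi\!\Big(\frac\xi\lambda\Big)\,p_j(\lambda)p_k(\lambda)\,d\nu
=\int\mathbb E\,\varphi\!\Big(\frac\xi\lambda+X_{jk}\Big)\,p_k(\lambda)^2\,d\nu. \tag{4.2}
$$

The law of $X_{jk}$ does not depend on $\lambda$. No shift can concentrate $\xi/\lambda$ on a scale much smaller than $1/|\lambda|$. We can therefore bound the right side from below without knowing that law.

## 5. Quasi-monotone norms

### 5.1 Powers of $|A|$

For $m\ge0$ and $s>0$, define

$$
N_k(m)=\Big(\int|\lambda|^{-2m}p_k^2\,d\nu\Big)^{1/2}=\big\||A|^{a-m}\Pi r_k\big\|,
\qquad
c_s=\min_{x\in\mathbb R}\frac{\mathbb E|\xi-x|^s}{\Gamma(s+1)},
$$

and put $c_0=1$. Then $0<c_s\le1$. The first values are $c_1=\log2$, $c_2=\frac12$, $c_3=0.366\ldots$ and $c_4=0.2703\ldots$.

**Theorem 5.1.** *Let $m\ge0$ and $N_0(m)<\infty$. For all $j\le k$,*

$$
\int|\lambda|^{-2m}p_jp_k\,d\nu\ \ge\ c_{2m}N_k(m)^2,
\qquad\text{and hence}\qquad
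N_k(m)\le\frac{N_j(m)}{c_{2m}}. \tag{5.1}
$$

If $A$ is positive semidefinite, the $\pi_i$ alternate in sign, so $\gamma_i>0$ and $X_{jk}\ge0$. The same proof then gives (5.1) with $1$ in place of $c_{2m}$. This recovers the monotonic decrease of errors and residuals in [2, 11].

**Corollary 5.2.** *If $d=\infty$ and $N_0(m)<\infty$, then $N_k(m)\to0$. In particular, when $d=\infty$ we have $\Pi r_k\to0$ for every $b$, and $x_k\to A^\dagger b$ for every $b\in\operatorname{range}(A)$.*

### 5.2 General weights

The next theorem assumes neither continuity, monotonicity nor evenness of the weight.

**Theorem 5.3.** *Fix $a\ge0$ and $w:\mathbb R\setminus\{0\}\to(0,\infty)$. The following are equivalent.*

*(a) There is a $C$ such that $\|w(A)|A|^ar_k\|\le C\|w(A)|A|^ar_j\|$ for every symmetric matrix $A$, every $b$ and all $j\le k$.*

*(b) There is a $C$ for which the same holds with $j=0$.*

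*(c) There is a $D$ such that $w(\lambda')\le Dw(\lambda)$ whenever $|\lambda'|\ge|\lambda|/2$.*

*Each of $C$ and $D$ can be bounded in terms of the other alone.*

For example, $(\epsilon+|\lambda|)^{-m}$ qualifies uniformly in $\epsilon>0$. The weight $e^{-|\lambda|}$ does not, although it decreases with $|\lambda|$.

### 5.3 Growth of the constants

Let $C_m$ be the least constant in Theorem 5.3(a) for $w(\lambda)=|\lambda|^{-m}$. By section 3, it does not depend on $a$. Let $\omega=0.27846\ldots$ solve $\omega e^{\omega+1}=1$, so that $e^\omega=1.321\ldots$.

**Theorem 5.4.** *For $m\ge1$, $C_m\le25\sqrt m\,e^{\omega m}$. Moreover, $\liminf_{m\to\infty}C_m^{1/m}>1.23$.*

## 6. Stopping rules for noisy data

Suppose now that

$$
b=Ax^\star+e,\qquad\|e\|\le\delta,\qquad\delta>0. \tag{6.1}
$$

The *discrepancy principle* with factor $\tau$ stops at the first $k$ for which $\|r_k\|\le\tau\delta$.

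### 6.1 Amplification of noise

For a polynomial $p$ with $p(0)=1$ and real zeros $\zeta_i$, define $\Delta(p)\ge0$ by

$$
\Delta(p)^2=\Big(\sum_i\zeta_i^{-1}\Big)^2+\sum_i\zeta_i^{-2}=2p'(0)^2-p''(0).
$$

Thus $\Delta(p_k)^2=\mathbb EX_{0k}^2$ for $k<d$. From the definition and the inequality $|1-u|^2\le\exp(-2\operatorname{Re}u+|u|^2)$,

$$
|p'(0)|\le\Delta(p),\qquad|p''(0)|\le\Delta(p)^2,\qquad
|p(z)|\le\exp\tfrac32<5\quad\text{if }z\in\mathbb C,\ |z|\Delta(p)\le1. \tag{6.2}
$$

The following lemma bounds $\Delta(p_k)$ for as long as the residual stays above the noise level. It is stated in scaled form.

**Lemma 6.1.** *Let $a\ge0$, $\sigma>0$ and $\tau_1>1/c_{2a}$. There is a constant $B=B(a,\sigma,\tau_1)$ with the following property. If (6.1) holds with $\delta=1$ and $\|(I+|A|)^{-\sigma}x^\star\|\le1$, then $\|r_k\|\ge\tau_1$ implies $\Delta(p_k)\le B$.*

### 6.2 Error at the stopping index

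**Theorem 6.2.** *Let $a\ge0$, $\sigma>0$ and $\tau>1/c_{2a}$; this means $\tau>1$ for MINRES and $\tau>2$ for MINARES. Let $A$ be bounded and self-adjoint, and assume (6.1). The discrepancy principle stops $\mathrm M_a$ at a finite index $k$, and*

$$
\|x^\star-x_k\|\le C\,\frac\delta h
\qquad\text{for every }h>0\text{ with }\ \big\|(I+|A|/h)^{-\sigma}x^\star\big\|\le\frac\delta h, \tag{6.3}
$$

*where $C$ depends only on $a$, $\sigma$ and $\tau$. In particular:*

*(a) If $x^\star=|A|^\sigma v$ with $\|v\|\le R$, then $\|x^\star-x_k\|\le CR^{1/(\sigma+1)}\delta^{\sigma/(\sigma+1)}$.*

*(b) If $x^\star\perp\operatorname{null}(A)$, the stopped iterates converge to $x^\star$ as $\delta\to0$.*

The rate in (a) is the classical optimal order for ill-posed problems under this source condition [3, 12]. It holds for every $\sigma$, and the method uses neither $\sigma$ nor $R$.

## 7. Summary

Minimum-residual polynomials carry a probabilistic structure that does not depend on definiteness. It identifies exactly which spectrally weighted norms are quasi-monotone for MINRES, MINARES and the other methods $\mathrm M_a$. It also extends their regularization theory to all bounded self-adjoint operators.

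All results concern exact arithmetic. We have not determined the exact base in Theorem 5.4, nor the least admissible discrepancy factor when $a>0$.

## Appendix A. Proofs

### Proof of Theorem 4.1

Regard all functions of the imaginary variable $z$ as functions of $\operatorname{Im}z$. First assume that $\pi_0,\dots,\pi_k$ are nonzero. We show by induction that $p_{i+1}$ has no imaginary zero and that $f_i=p_i/p_{i+1}$ is a characteristic function.

The function $g_i=1/(1-\gamma_iz)$ is the characteristic function of $\gamma_i\xi$, and $f_0=g_0$. For $i\ge1$, (4.1) gives

$$
\theta_i\,p_{i+1}/p_i=1-\gamma_iz-(1-\theta_i)f_{i-1}.
$$

The right side has real part at least $\theta_i>0$, so $p_{i+1}(z)\neq0$. Furthermore,

$$
f_i=\frac{\theta_ig_i}{1-(1-\theta_i)g_if_{i-1}}
=\sum_{n\ge0}\theta_i(1-\theta_i)^n\,g_i^{\,n+1}f_{i-1}^{\,n}.
$$

This is a convex combination of products of characteristic functions, so it is a characteristic function. The same is then true of $p_j/p_k=f_j\cdots f_{k-1}$. Taking $j=0$ shows that $|p_k(z)|\ge1$.

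In general, translate $\nu$ by $\epsilon$. For all but finitely many $\epsilon$, none of the new numbers $\pi_0,\dots,\pi_k$ vanishes. By (3.2), the new polynomials tend to $p_0,\dots,p_k$ as $\epsilon\to0$. Hence $|p_k(z)|\ge1$, and $p_j/p_k$ is a continuous pointwise limit of characteristic functions. By Lévy's continuity theorem it is a characteristic function. It is smooth at $0$, so all moments are finite. ∎

### Proof of Theorem 4.2

For imaginary $z$, apply (3.1) to

$$
u(\lambda)=\frac{p_j(\lambda)p_k(z)-p_k(\lambda)p_j(z)}{\lambda-z},
$$

which is a polynomial of degree at most $k-1$. We obtain

$$
\int\frac{p_jp_k}{1-z/\lambda}\,d\nu=\frac{p_j(z)}{p_k(z)}\int\frac{p_k^2}{1-z/\lambda}\,d\nu .
$$

Since $1/(1-z/\lambda)=\mathbb Ee^{z\xi/\lambda}$, Theorem 4.1 shows that the finite signed measures

$$
U\mapsto\int\mathbb P(\xi/\lambda\in U)\,p_jp_k\,d\nu,
\qquad
U\mapsto\int\mathbb P(\xi/\lambda+X_{jk}\in U)\,p_k^2\,d\nu
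$$

have the same Fourier transform. They are therefore equal, which is (4.2) for bounded $\varphi$.

For general $\varphi$, apply this to $\min(\varphi,n)$ and let $n\to\infty$. The left side converges by domination, because $p_jp_k$ is bounded on the support of $\nu$. The right side converges monotonically. ∎

### Proof of Theorem 5.1

The case $k=d$ is trivial. Otherwise take $\varphi(x)=|x|^{2m}/\Gamma(2m+1)$. Then $\mathbb E\varphi(\xi/\lambda)=|\lambda|^{-2m}$. Conditioning on $X_{jk}$ gives $\mathbb E\varphi(\xi/\lambda+X_{jk})\ge c_{2m}|\lambda|^{-2m}$. The first inequality now follows from (4.2), and the second from the Cauchy–Schwarz inequality. ∎

### Proof of Corollary 5.2

Comparing $p_k$ with $(1-\lambda^2/\|A\|^2)^{\lfloor k/2\rfloor}$ shows that $N_k(0)\to0$. For $\epsilon>0$, (5.1) gives

$$
c_{2m}N_k(m)^2\le N_k(m)\Big(\int_{|\lambda|<\epsilon}|\lambda|^{-2m}d\nu\Big)^{1/2}+\epsilon^{-2m}N_0(0)N_k(0).
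$$

The sequence $N_k(m)$ is bounded by Theorem 5.1. Let $k\to\infty$ and then $\epsilon\to0$. The last two assertions are the cases $m=a$ and $m=a+1$. ∎

### A lemma for the lower bounds

**Lemma A.1.** *Suppose Theorem 5.3(b) holds with constant $C$. Let $\nu_0$ be a finitely supported measure on $\mathbb R\setminus\{0\}$ with at least $k\ge1$ points, and let $p$ be its $k$th residual polynomial. For real $z\ne0$, put*

$$
K(z)=\max\Big\{q(z)^2:\ \deg q\le k,\ q(0)=0,\ \int q^2d\nu_0=1\Big\}.
$$

*Then*

$$
p(z)^2\le4C^2\Big(1+\frac{K(z)}{w(z)^2}\int w^2d\nu_0\Big). \tag{A.1}
$$

*Proof.* Add to $\nu_0$ an atom of mass $\epsilon=1/K(z)$ at $z$. By (3.1), the new residual polynomial is $p+q$, where $q$ minimizes $\int q^2d\nu_0+\epsilon(p(z)+q(z))^2$ subject to $q(0)=0$ and $\deg q\le k$. For a prescribed value $q(z)$, the least value of the first term is $\epsilon q(z)^2$. The minimizer therefore has $p(z)+q(z)=p(z)/2$. Statement (b) gives

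$$
\tfrac14\epsilon\,w(z)^2p(z)^2\le C^2\Big(\int w^2d\nu_0+\epsilon\,w(z)^2\Big),
$$

which is (A.1). ∎

### Proof of Theorem 5.3

Clearly (a) implies (b).

*(c) implies (a).* We may assume $k<d$. Put $W(t)=\sup_{|\lambda|\ge t}w(\lambda)^2$. This function is nonincreasing, and

$$
w(\lambda)^2\le W(|\lambda|)\le D^2w(\lambda)^2,\qquad W(t/2)\le D^2W(t).
$$

Let $\varphi(x)=W(1/|x|)$ and $\varphi(0)=0$. Then $\varphi$ is nondecreasing in $|x|$ and $\varphi(2x)\le D^2\varphi(x)$. With $q=2\log_2D$, it follows that $\varphi(ux)\le\max(1,2u)^q\varphi(x)$ for $u>0$. Hence

$$
\mathbb E\varphi(\xi/\lambda)\le D_1W(|\lambda|),\qquad D_1=1+D^2\,\Gamma(q+1).
$$

The density of $\xi$ is at most $1$. For every real $x$, we therefore have $|\xi/\lambda+x|\ge1/(4|\lambda|)$ with probability at least $\frac12$. Thus

$$
\mathbb E\varphi(\xi/\lambda+X_{jk})\ge\frac{W(|\lambda|)}{2D^4}.
$$

By (4.2), $\int W(|\lambda|)p_k^2\,d\nu\le2D^4D_1\int W(|\lambda|)|p_jp_k|\,d\nu$. The Cauchy–Schwarz inequality gives (a) with $C=2D^5D_1$.

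*(b) implies (c).* Taking $k=0$ shows that $C\ge1$. Put $H=8C$ and fix $\lambda\ne0$. We bound $w(z)$ for $|z|\ge|\lambda|/2$.

Suppose first that $|z|\ge H|\lambda|$. Apply Lemma A.1 with $k=1$ and a unit mass at $\lambda$. With $y=z/\lambda$, we have $p(z)=1-y$ and $K(z)=y^2$. Since $(1-y)^2\ge\frac{49}{64}y^2$ and $4C^2\le\frac1{16}y^2$, inequality (A.1) gives

$$
w(z)\le3C\,w(\lambda)\qquad(|z|\ge H|\lambda|). \tag{A.2}
$$

Now suppose that $|\lambda|/2\le|z|\le H|\lambda|$. Choose $k=k(C)$ with $(1+1/(4H))^k\ge4C$. Let $\nu_0$ have unit masses at

$$
\lambda_i=-\operatorname{sign}(z)\,H|\lambda|\,(1+i/k),\qquad i=1,\dots,k.
$$

Then $p(z)=\prod_i(1+|z|/|\lambda_i|)\ge4C$. By (A.2), $\int w^2d\nu_0\le9kC^2w(\lambda)^2$.

The number $K(z)$ is unchanged when $z$ and the $\lambda_i$ are multiplied by a common nonzero factor. It is thus a continuous function of $|z/\lambda|\in[\frac12,H]$, and is bounded by some $K^*(C)$. Now (A.1) gives $w(z)\le C\sqrt{3kK^*}\,w(\lambda)$. ∎

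### Proof of Theorem 5.4

*Upper bound.* We first show that

$$
\mathbb E|1-y\xi|^m\ge\tfrac18\qquad(y\in\mathbb R,\ m\ge1). \tag{A.3}
$$

This is clear for $y\le0$. For $y>0$, put $u=1/(my)$. If $u\le\omega$, the inequality $\Gamma(m+1)\ge(m/e)^m$ gives

$$
\mathbb E(y\xi-1)_+^m=e^{-1/y}y^m\,\Gamma(m+1)\ge(ue^{u+1})^{-m}\ge1.
$$

If $u>\omega$, Bernoulli's inequality gives

$$
\mathbb E(1-y\xi)_+^m\ge\mathbb E(1-\xi/\omega)_+\ge\frac\omega2-\frac{\omega^2}6>\frac18.
$$

Let $j\le k<d$. Write $X=X_{jk}$, $x=\mathbb E|X|$, $N_i=N_i(m)$ and $\rho=\int p_k^2d\nu$. If $x=0$, then $p_j=p_k$ and there is nothing to prove. Otherwise we split the integral $N_k^2$ at $|\lambda|=\Lambda:=\omega m/x$.

By Jensen's inequality,

$$
\mathbb E|\xi+\lambda X|^{2m}\ge\mathbb E(\xi-|\lambda X|)_+^{2m}
=\Gamma(2m+1)\,\mathbb Ee^{-|\lambda X|}\ge\Gamma(2m+1)\,e^{-x|\lambda|}.
$$

Hence (4.2) with $\varphi=|\cdot|^{2m}$ gives

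$$
\int_{|\lambda|\le\Lambda}|\lambda|^{-2m}p_k^2\,d\nu\le e^{\omega m}N_jN_k. \tag{A.4}
$$

Next use (4.2) with $\varphi=|\cdot|^m$. Its left side is at most $\Gamma(m+1)N_j\sqrt\rho$. By (A.3) and Jensen's inequality, its right side is at least $\rho x^m/8$. Therefore

$$
\Big(\int_{|\lambda|>\Lambda}|\lambda|^{-2m}p_k^2\,d\nu\Big)^{1/2}
\le\Lambda^{-m}\sqrt\rho\le\frac{8\,\Gamma(m+1)}{(\omega m)^m}N_j
\le24\sqrt m\,e^{\omega m}N_j. \tag{A.5}
$$

The last step uses $\Gamma(m+1)\le3\sqrt m\,(m/e)^m$ and $1/(e\omega)=e^\omega$. For nonnegative numbers, $t^2\le\alpha t+\beta^2$ implies $t\le\alpha+\beta$. Thus (A.4) and (A.5) give $N_k\le(1+24\sqrt m)\,e^{\omega m}N_j$.

*Lower bound.* Take $d\nu_0=\lambda^{2m}e^{-\lambda}d\lambda$ on $(0,\infty)$, so that $\int w^2d\nu_0=1$. Inequality (A.1) holds for this measure. Indeed, Riemann sums approximate $\int w^2d\nu_0$ and the moments up to order $2k$, and $p$ and $K$ depend continuously on those moments.

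The $Q_i$ are now Laguerre polynomials. Put $F_{i,c}(y)=\sum_{n\le i}\binom in y^n/(c)_n$, where $(c)_n$ is the rising factorial. The standard formulas [15, Chapter 5] give

$$
\frac{Q_i(-y)}{\pi_i}=F_{i,2m+1}(y),\qquad
p(-y)=F_{k,2m+2}(y),\qquad
S_k=\frac{\Gamma(k+2m+2)}{k!\,\Gamma(2m+1)\,\Gamma(2m+2)}.
$$

For $y>0$ and $i\le k$, termwise comparison shows that $F_{i,2m+1}(y)\le(k+1)F_{k,2m+2}(y)$. Hence

$$
K(-y)\le\sum_{i\le k}Q_i(-y)^2\le(k+1)^2S_k\,p(-y)^2,
$$

and (A.1) implies

$$
\frac1{4C_m^2}\le\frac1{p(-y)^2}+(k+1)^2S_k\,y^{2m}. \tag{A.6}
$$

Choose $k=\lceil m^3\rceil$ and $y=0.44\,m^2/k$. By Stirling's formula,

$$
\big((k+1)^2S_k\,y^{2m}\big)^{-1/(2m)}\longrightarrow\frac1{0.11\,e^2}=1.2303\ldots.
$$

Keeping only the term $n=\lfloor m/5\rfloor$ in $F_{k,2m+2}(y)$ gives

$$
\liminf_{m\to\infty}p(-y)^{1/m}\ge\frac{e^{0.4}}{1.21}=1.2329\ldots.
$$

The claim follows from (A.6). ∎

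### Proof of Lemma 6.1

If $d<\infty$, then $\|r_d\|=\|(I-\Pi)e\|\le1<\tau_1$. Hence $k<d$. Define

$$
G(u)=\frac1{\Gamma(2a+1)}\int_u^\infty t^{2a}e^{-t}\,dt .
$$

We have $0<G\le G(0)=1$, and $G$ decays faster than any power. For $T\ge1$,

$$
\|G(T|A|)b\|\le1+T^{-1}\sup_{u\ge0}u(1+u)^\sigma G(u)=:M_T.
$$

Fix $T=T(a,\sigma,\tau_1)$ so that $M_T<c_{2a}\tau_1$.

Let $Z_\lambda=\xi/\lambda+X_{0k}$ and $\kappa=\inf_{\lambda\ne0}\mathbb P(|Z_\lambda|>T)$. Take $\varphi(x)=|x|^{2a}\mathbf 1_{|x|>T}/\Gamma(2a+1)$, so that $\mathbb E\varphi(\xi/\lambda)=|\lambda|^{-2a}G(T|\lambda|)$. Two nondecreasing functions of $|Z_\lambda|$ are nonnegatively correlated, and therefore

$$
\mathbb E\varphi(Z_\lambda)\ge\mathbb P(|Z_\lambda|>T)\,\frac{\mathbb E|Z_\lambda|^{2a}}{\Gamma(2a+1)}\ge\kappa\,c_{2a}|\lambda|^{-2a}.
$$

Now (4.2) with $j=0$ gives

$$
\kappa\,c_{2a}\int_{\lambda\ne0}p_k^2\,d\mu\le\int_{\lambda\ne0}G(T|\lambda|)\,p_k\,d\mu .
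$$

We may include $\lambda=0$ in both integrals, because $p_k(0)=G(0)=1$ and $\kappa c_{2a}\le1$. The Cauchy–Schwarz inequality then yields

$$
\kappa\le\frac{M_T}{c_{2a}\tau_1}<1. \tag{A.7}
$$

It remains to show that $\kappa\to1$ as $\Delta=\Delta(p_k)\to\infty$, at a rate depending only on $T$.

Factoring $p_k$ shows that $X_{0k}$ has the law of $\sum_i\xi_i/\zeta_i$, where the $\zeta_i$ are the zeros of $p_k$ and the $\xi_i$ are independent copies of $\xi$. Thus $Z_\lambda$ has a log-concave density. Such a density is bounded by the reciprocal of its standard deviation $v$ [10, Lemma 5.5]. Also,

$$
\mathbb EZ_\lambda^2=\Big(\lambda^{-1}+\sum_i\zeta_i^{-1}\Big)^2+\lambda^{-2}+\sum_i\zeta_i^{-2}\ge\tfrac12\Delta^2.
$$

If $v^2\ge\Delta$, the density bound gives $\mathbb P(|Z_\lambda|\le T)\le2T/\sqrt\Delta$. If $v^2<\Delta$, then $|\mathbb EZ_\lambda|^2\ge\frac12\Delta^2-\Delta$, and Chebyshev's inequality gives $\mathbb P(|Z_\lambda|\le T)=O(1/\Delta)$. Both bounds are uniform in $\lambda$. Hence (A.7) bounds $\Delta$ in terms of $a$, $\sigma$ and $\tau_1$. ∎

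### Proof of Theorem 6.2

We have $\|(I-\Pi)r_k\|=\|(I-\Pi)e\|\le\delta<\tau\delta$. The stopping index $k$ is therefore finite, by termination or by Corollary 5.2.

Replacing $(A,b,x^\star)$ by $(A/h,\,b/\delta,\,hx^\star/\delta)$ reduces (6.3) to the case $h=\delta=1$. Choose $\tau_1$ and $\alpha\in(0,\frac12)$, depending only on $a$ and $\tau$, such that

$$
1/c_{2a}<\tau_1<(1-2\alpha)\tau .
$$

Let $B$ be the constant of Lemma 6.1.

*Step 1: $\Delta(p_k)\le B_1:=\max(1,4B/\alpha)$.*

This is trivial if $k=0$. If $k\ge1$, then $\|r_{k-1}\|>\tau$, so $\Delta(p_{k-1})\le B$. To control the last iteration we interpolate between residual polynomials, a device also used for CG in [6]. Put

$$
\tilde p=(1-\alpha)p_{k-1}+\alpha p_k .
$$

Then

$$
\|\tilde p(A)b\|\ge(1-\alpha)\|r_{k-1}\|-\alpha\|r_k\|\ge(1-2\alpha)\tau>\tau_1. \tag{A.8}
$$

We show that $\tilde p$ is a limit of residual polynomials to which Lemma 6.1 applies.

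Let $g$ be the monic polynomial of degree $k$ with $g(0)=0$ that is orthogonal in $L^2(\nu)$ to all polynomials of lower degree vanishing at $0$. Since $k\le d$, we have $\|g\|_\nu>0$. Every $p$ with $p(0)=1$ and $\deg p\le k$ can be written as $p=p_{k-1}+u+tg$, where $u(0)=0$ and $\deg u<k$. For $\eta\ge0$,

$$
\|p\|_\nu^2+\eta t^2=\|p_{k-1}\|_\nu^2+\|u\|_\nu^2+2t\langle p_{k-1},g\rangle_\nu+t^2\big(\|g\|_\nu^2+\eta\big). \tag{A.9}
$$

The minimizer has $u=0$ and $t=-\langle p_{k-1},g\rangle_\nu/(\|g\|_\nu^2+\eta)$. It equals $p_k$ when $\eta=0$. Hence it equals $\tilde p$ when $\eta=\|g\|_\nu^2(1-\alpha)/\alpha$, and we fix this value of $\eta$.

For $L>0$, consider the enlarged system

$$
A_L=A\oplus[L],\qquad b_L=b\oplus\sqrt\eta\,L^{-k-a},\qquad x_L^\star=x^\star\oplus0 .
$$

Its $k$th residual polynomial $p^L$ minimizes $\|p\|_\nu^2+\eta\,(L^{-k}p(L))^2$. As $L\to\infty$, this quadratic function of the coefficients converges to the strictly convex function (A.9). Hence $p^L\to\tilde p$.

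The noise in $b_L$ has norm at most $1+o(1)$. Dividing $b_L$ and $x_L^\star$ by this factor does not change $p^L$. Since $\|p^L(A_L)b_L\|\ge\|p^L(A)b\|$, (A.8) shows that the hypotheses of Lemma 6.1 then hold for large $L$. The constant $B$ does not depend on the operator, so $\Delta(p^L)\le B$.

By (6.2) and passage to the limit, $|\tilde p'(0)|\le B$ and $|\tilde p''(0)|\le B^2$. The same bounds hold for $p_{k-1}$. Consequently $|p_k'(0)|\le2B/\alpha$ and $|p_k''(0)|\le2B^2/\alpha$. This gives $\Delta(p_k)^2\le10B^2/\alpha^2$ and proves Step 1.

*Step 2: the error.*

We split the spectrum as in [3, 12]. Let $P$ be the spectral projector of $A$ for $|\lambda|\le1/B_1$. From $A(x^\star-x_k)=r_k-e$,

$$
\|(I-P)(x^\star-x_k)\|\le B_1(\tau+1).
$$

With $q(z)=(1-p_k(z))/z$, we also have $x^\star-x_k=p_k(A)x^\star-q(A)e$. On the disc $|z|\le1/B_1$, (6.2) gives $|p_k|\le5$, and the maximum principle gives $|q|\le6B_1$. Since $\|Px^\star\|\le2^\sigma$,

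$$
\|P(x^\star-x_k)\|\le5\cdot2^\sigma+6B_1.
$$

This proves (6.3).

*Step 3: the two consequences.*

If $x^\star=0$, the method stops at $x_0=0$. Assume therefore that $x^\star\neq0$.

For (a), $\|(I+|A|/h)^{-\sigma}x^\star\|\le h^\sigma R$. Take $h=(\delta/R)^{1/(\sigma+1)}$ in (6.3).

For (b), put $\epsilon(h)=\|(I+|A|/h)^{-\sigma}x^\star\|$. This function is positive, continuous and nondecreasing. It tends to $0$ as $h\to0$, because $x^\star\perp\operatorname{null}(A)$. Choose $h$ with $h\,\epsilon(h)=\delta$. Then $h\to0$ as $\delta\to0$, and (6.3) gives $\|x^\star-x_k\|\le C\epsilon(h)\to0$. ∎
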